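# Doubly Robust Identification with a Finite-State Time-Varying Confounder in Panels of Fixed Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of a binary treatment when an unobserved confounder changes over time. The confounder takes at most $K$ values. Jointly with the treatment and $p$ of its lags it follows a time-homogeneous Markov process, whose law may differ arbitrarily across units. Outcomes are unrestricted functions of the unit's type and of current and past treatments and states. We construct explicit weights on $4(p+1)K(K+1)$ periods of treatment data that identify a nonnegatively weighted average of contemporaneous effects, provided the mean weight is positive. The weight is positive for almost every law. For $p=0$ we characterize all identified averages whose weights depend on the unit's law. In that class, eight periods are necessary and sufficient for a binary, exogenous, positively persistent confounder. We also identify dynamic effects, allowing unknown additive time effects in assignment, when $p=0$ and the state is exogenous, stationary, and enters outcomes only through its current value. For contemporaneous effects and for finite carryover, the estimator stays valid if the assignment model fails but a two-way outcome model with common effects holds.

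**Keywords**: fixed effects, time-varying confounding, hidden Markov models, double robustness, central polynomials.

## 1 Introduction

Fixed effects protect a panel study against confounders that stay constant. Often the greater worry is a confounder that moves: a store runs promotions when its demand is weak, or a patient takes a drug during flare-ups. With $Y_{it}$ the outcome of unit $i$ in period $t$, we consider

$$Y_{it}=g_t(W_i^t,Z_i^t,U_i).\tag{1.1}$$

Here $W_i^t$ is the treatment history, $Z_i^t$ is the history of an unobserved state, and $U_i$ is an unobserved type of any dimension. Both $U_i$ and $Z_{it}$ drive the treatment. The number of periods is fixed.

Arkhangelsky and Imbens (2022), henceforth AI, proposed to leave $g_t$ free and model the assignment instead. They require a statistic of the treatment path that is sufficient for $U_i$, and they compare units that share its value. They then select comparisons that a two-way outcome model also justifies. Their confounder is constant and their effects are static. With a latent state, a sufficient statistic leaves no variation in the treatment (Proposition 1). This paper asks whether an assignment model can still identify causal effects.

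Our first result is that it can (Theorem 1). Let the state take at most $K$ values, and let state and treatment follow a time-homogeneous Markov law that depends on $U_i$ in any way. We construct two fixed functions $\gamma_0,\gamma_1$ of the treatment path such that

$$\frac{\mathbb E[(\gamma_1(W_i)-\gamma_0(W_i))Y_{it}]}{\mathbb E[\gamma_1(W_i)]}=\frac{\mathbb E[\omega_i\tau_{it}]}{\mathbb E[\omega_i]}\tag{1.2}$$

whenever the denominator is nonzero. Here $\tau_{it}$ is the effect of the period-$t$ treatment, and $\omega_i\ge0$ is positive for almost every law. The argument needs no external instrument or proxy, no outcome model, and no model for the distribution of $U_i$.

The idea is to extend inverse propensity weighting to matrices. The probability of a treatment path is computed from a product of $K\times K$ matrices, so undoing the selection into $W_{it}$ means inverting a matrix. That matrix is specific to the unit and cannot be estimated consistently. However, a suitable signed combination of later treatment paths acts in expectation exactly as its inverse, up to a scalar. We obtain that combination from the central polynomial of Formanek (1972).

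Our second result is a converse for the model without lagged treatments (Theorem 2). Any average with weights depending on the unit's law that is identified throughout the model is identified by weights as in (1.2). A law can receive positive weight at some panel length exactly when its two transition matrices are invertible and have no nontrivial common invariant subspace. The required length grows at least linearly in $K$, and no fixed length identifies the unweighted average effect.

Our third result covers contrasts between treatment histories and common time effects in assignment (Theorem 3). It requires a stationary exogenous state that enters outcomes only through its current value, and no lagged treatments in assignment. Finally, for contemporaneous effects and for finite carryover, the weights give a difference-in-differences estimand that is doubly robust, with a two-way model with common effects as the alternative (Theorem 4).

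These are identification results. The estimator is root-$N$ consistent, but the $\omega_i$ can be very small, and we make no claim of efficiency.

## 2 Literature

Design-based panel methods condition on a sufficient statistic (AI), use known or estimable assignment probabilities (Arkhangelsky et al., 2024), or learn latent heterogeneity from a long panel (Abadie et al., 2024; Zhang, 2026). Aguirregabiria, Gu and Luo (2021) find sufficient statistics in dynamic logit models with permanent heterogeneity. Recent short-panel alternatives to parallel trends rely on completeness conditions (Ishimaru, 2026) or on a dynamic outcome model (Tang, 2026).

The closest results on time-varying confounders use proxies. Hu and Shum (2012) identify Markov models with latent states under injectivity conditions. Proximal methods use completeness conditions or bridge functions (Miao, Geng and Tchetgen Tchetgen, 2018; Deaner, 2018; Cui et al., 2024). The idea that future treatments carry information about a current confounder appears in Flanders et al. (2011) and in Freyaldenhoven, Hansen and Shapiro (2019). A binary path of fixed length cannot be a complete proxy for a continuum of types, however. Our weights can be read as treatment bridge functions up to a unit-specific scale. Allowing that scale makes them exist, and makes them known in advance.

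Moment functions that remove fixed effects are the subject of functional differencing (Bonhomme, 2012; Honoré and Weidner, 2025), and the duality step in Theorem 2 is standard there. Dhaene and Weidner (2023) and Beyhum et al. (2026) develop approximate versions. We know of no earlier exact, fixed-length identification result that combines a latent time-varying confounder, unrestricted unit-specific dynamics, and unrestricted outcome functions.

Our algebraic tools are borrowed. The matrix representation of hidden Markov models is classical (see Jaeger, 2000). Central polynomials are due to Formanek (1972) and Razmyslov (1973), and Lemma A.1 is Formanek's construction with a small modification. Navascués (2018) and Trillo, Dive and Navascués (2020) use such polynomials to reset and rewind quantum systems with unknown dynamics, which is the analogue of our inversion step. Our contribution is the causal identification theory built on these tools.

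## 3 Setup

We observe $N$ independent and identically distributed units. Each has treatments $W_i=(W_{i1},\dots,W_{iT})\in\{0,1\}^T$ and outcomes $Y_{i0},\dots,Y_{iT}$. The baseline outcome $Y_{i0}$ precedes all treatment and is needed only for double robustness. The latent states are $Z_{i0},\dots,Z_{i,T+1}\in\{1,\dots,K\}$, where $K\ge2$ is known. Superscripts denote histories, and $\mathcal F_r$ is the information in $(U_i,Z_i^r,W_i^{r-1})$.

**Assumption 3.1** (No Anticipation). Potential outcomes are integrable and have the form $Y_{ir}(w^r)=g_r(w^r,Z_i^r,U_i)$, with $Y_{ir}=Y_{ir}(W_i^r)$ and $Y_{i0}=g_0(Z_{i0},U_i)$.

The type $U_i$ may contain the unit's entire sequence of outcome shocks. Trends, serial correlation, carryover and effect heterogeneity are therefore unrestricted.

Fix a number of lags $p\ge0$ and a period $t>p$. Write $Y_{it}(a)=Y_{it}(W_i^{t-1},a)$ and $\tau_{it}=Y_{it}(1)-Y_{it}(0)$. Both potential outcomes are $\mathcal F_t$-measurable. Let $n=T-t+1$ and $H_{ir}=(W_{i,r-p},\dots,W_{i,r-1})$.

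**Assumption 3.2** (Latent Markov Assignment). There are nonnegative $K\times K$ matrices $M_a^h=M_a^h(U_i)$, for $a\in\{0,1\}$ and $h\in\{0,1\}^p$, with $M_0^h+M_1^h$ stochastic, such that for $t\le r\le T$,

$$\Pr(W_{ir}=a,\ Z_{i,r+1}=z\mid\mathcal F_r)=M_a^{H_{ir}}[Z_{ir},z].$$

We call this array the unit's *law*, $M_i$. Nothing is assumed about periods before $t$, and the treatment may affect the next state. For example, the assumption holds with $p=1$ when units solve stationary dynamic discrete choice problems with a finite latent state, switching costs, and i.i.d. choice shocks unrelated to outcomes. Payoffs, discount factors and shock distributions may all be unit-specific.

The substantive restrictions are time homogeneity and the requirement that all time-varying confounding pass through the $K$ states. In particular, the treatment can react to a particular period's outcome shock only if that shock is part of the state.

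We call a law *exogenous* if $M_a^h=D_a^hQ$, where $Q$ is stochastic, $D_1^h=\operatorname{diag}(e^h)$ with $e^h\in[0,1]^K$, and $D_0^h=I-D_1^h$. The state then evolves according to $Q$ whatever the treatment, and $e_z^h$ is a latent propensity score. When $p=0$ we drop $h$ and always write $Q=M_0+M_1$.

## 4 Identification with a Latent State: An Example

### 4.1 Preliminaries

We first record why conditioning on a statistic fails.

**Proposition 1.** *Let $p=0$. Suppose a function $\gamma$ of $(W_{it},\dots,W_{iT})$ has mean zero for every value of $Z_{it}$ and every law in a nonempty open set of exogenous laws. If $\gamma\ge0$ on all paths with $W_{it}=1$, then $\gamma=0$ on those paths.*

If a statistic $S_i$ of that path were sufficient for the law and the state, then $W_{it}-\Pr(W_{it}=1\mid S_i)$ would satisfy these conditions. So $S_i$ would determine $W_{it}$, and overlap would fail. We therefore need signed weights on paths that average to nonnegative weights on units.

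Let $h=H_{it}$. A *block* $(a,h)$ is the treatment $a$ followed by the $p$ treatments in $h$. After a block, the lags equal $h$ again. Let $R_a[z,z']$ be the probability that the unit, starting from state $z$ and lags $h$, produces this block and ends in state $z'$. We call $R_i=(R_0,R_1)$ its *return matrices*. They are $\mathcal F_t$-measurable, and $R_a=M_a$ when $p=0$.

Let $f=\sum_u c_u\,x_{u_1}\cdots x_{u_k}$ be a real polynomial in noncommuting letters $x_0,x_1$. The binary words $u$ may have different lengths. Define the statistic

$$\langle f\rangle_i=\sum_u c_u\,\mathbf 1\{(W_{it},W_{i,t+1},\dots)\text{ begins with }(u_1,h,u_2,h,\dots,u_k,h)\}.$$

It uses $(p+1)\deg f$ periods from $t$ onward. Iterating Assumption 3.2 block by block gives

$$\mathbb E[\langle f\rangle_i\mid\mathcal F_t]=\big(f(R_0,R_1)\,\iota\big)[Z_{it}],\tag{4.1}$$

where $\iota$ is the vector of ones. We say that $f$ *starts with* $x_a$ if each of its words does. In that case $\langle f\rangle_i=0$ unless $W_{it}=a$.

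### 4.2 Two States and Eight Periods

Let $K=2$, $p=0$ and $t=1$, let laws be exogenous, and drop the index $i$. Define

$$\begin{aligned}\gamma_1&=\mathbf 1\{(W_1,W_2,W_5,W_6)=(1,0,0,1)\}\,(W_4-W_3)(W_7-W_8),\\ \gamma_0&=\mathbf 1\{(W_1,W_2,W_5,W_6)=(0,1,1,0)\}\,(W_4-W_3)(W_7-W_8).\end{aligned}$$

With $C=M_0M_1-M_1M_0$, these correspond in (4.1) to $-M_1M_0CM_0M_1C$ and $-M_0M_1CM_1M_0C$.

We have $\operatorname{tr}C=\operatorname{tr}(M_aC)=0$. The Cayley–Hamilton identity and its polarization then give $C^2=-\det(C)I$ and $M_aC+CM_a=\operatorname{tr}(M_a)C$. The second identity says $M_aC=C\operatorname{adj}(M_a)$, so $M_aCM_a=\det(M_a)C$. Both products therefore equal $\omega I$, with $\omega=\det M_0\det M_1\det C$. Using $C=(QD_1-D_1Q)Q$ and writing $\rho=\det Q=1-Q[1,2]-Q[2,1]$,

$$\omega=\rho^3\,Q[1,2]\,Q[2,1]\,(e_1-e_2)^2\,e_1(1-e_1)\,e_2(1-e_2).\tag{4.2}$$

Thus $\gamma_0$ and $\gamma_1$ have the same conditional mean for every type and in both states. Equation (1.2) follows, and its weights are nonnegative if every unit has $\rho\ge0$.

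The factors in (4.2) show what a unit needs in order to contribute. Its state must persist, recur and shift the propensity score, and overlap must hold. Other units drop out without causing bias. The formula also shows the statistical cost: with $Q[1,2]=Q[2,1]=0.2$ and $e=(0.2,0.8)$, the weight is about $8\times10^{-5}$.

## 5 Identification with a Latent State: The General Case

### 5.1 Identification Through Design

For a polynomial $\psi=\sum_m c_m s_0^{m_0}\cdots s_K^{m_K}$ in commuting variables, put

$$\Phi_\psi(X;P_1,\dots,P_K)=\sum_m c_m\,X^{m_0}P_1X^{m_1}\cdots P_KX^{m_K}.$$

Define

$$\varphi=\prod_{j=1}^{K-1}(s_0-s_j)(s_K-s_j)\prod_{1\le j<l\le K-1}(s_j-s_l)^2,\qquad J(X,P)=\Phi_{s_1\cdots s_{K-1}\varphi}(X;P,\dots,P).$$

The polynomial $J$ is homogeneous of degree $K^2-1$ in $X$ and of degree $K$ in $P$. Lemma A.1 shows that for all $K\times K$ matrices,

$$XJ(X,P)=J(X,P)X=\delta(X,P)\,I\tag{5.1}$$

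for a scalar polynomial $\delta$. With $q=x_0+x_1$, our weights are

$$B_a=x_aJ(x_a,q),\qquad\gamma_a(W_i)=\langle B_a^2B_{1-a}^2\rangle_i.\tag{5.2}$$

Call a pair of matrices *regular* if both are invertible and they have no common invariant subspace in $\mathbb C^K$ other than $\{0\}$ and $\mathbb C^K$.

**Theorem 1.** *Suppose Assumptions 3.1 and 3.2 hold.*

*(a) Let $n\ge4(p+1)K(K+1)$. There is a nonnegative polynomial $\omega$ such that, with $\omega_i=\omega(R_i)$, the weights (5.2) satisfy*

$$\mathbb E[\gamma_a(W_i)\mid\mathcal F_t]=\omega_i,\qquad\mathbb E[\gamma_a(W_i)Y_{it}]=\mathbb E[\omega_iY_{it}(a)],\qquad a=0,1.\tag{5.3}$$

*Hence (1.2) holds whenever $\mathbb E[\omega_i]>0$. Moreover, $\omega_i>0$ for Lebesgue-almost every law, and for Lebesgue-almost every exogenous law.*

*(b) If $n\ge4(p+1)K^3(K+1)$, there are weights depending only on $(K,p,t)$ that satisfy (5.3) for a nonnegative polynomial $\omega$ that is positive at every regular pair.*

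The condition $\mathbb E[\omega_i]>0$ concerns observables, because $\mathbb E[\omega_i]=\mathbb E[\gamma_a(W_i)]$. Applying the theorem to $\mathbf 1\{Y_{it}\le y\}$ identifies both potential outcome distributions in the reweighted population.

**Remark 1.** Let $p=0$. An exogenous law is regular if $Q$ is invertible and irreducible and the $e_z$ are distinct numbers in $(0,1)$. Indeed, a common invariant subspace is invariant under $Q$ and under $D_1=M_1Q^{-1}$. It is therefore a coordinate subspace, and irreducibility makes it trivial. A serially independent confounder makes $Q$ singular, so regularity requires the confounder to leave a trace in later treatments.

Longer panels bring the weights close to uniform.

**Corollary 1.** *In the setting of Theorem 1(b), scale $\omega$ so that $\omega_i\le1$. Suppose $R_i$ is regular almost surely and $|\tau_{it}|\le\bar\tau$. If $n\ge4m(p+1)K^3(K+1)$, then $\mathbb E[\tau_{it}]$ lies within $\bar\tau\,\mathbb E[(1-\omega_i)^m]$ of an identified number. This bound tends to zero as $m\to\infty$, geometrically if $R_i$ lies in a compact set of regular pairs.*

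### 5.2 The Limits of Identification

Let $p=0$. Let $\mathbb M$ be any set of laws containing a nonempty open set of exogenous laws. For a bounded measurable $\omega:\mathbb M\to[0,\infty)$ that is not identically zero, define

$$\tau(\omega)=\mathbb E[\omega(M_i)\tau_{it}]\big/\mathbb E[\omega(M_i)].$$

Consider all populations that satisfy Assumptions 3.1 and 3.2 with $M_i\in\mathbb M$ and $\mathbb E[\omega(M_i)]>0$. We say $\tau(\omega)$ is *identified* if any two of them with the same distribution of observables give it the same value. This definition places no restriction on the method used.

**Theorem 2.** *In this setting:*

*(a) $\tau(\omega)$ is identified if and only if there are polynomials $f_0,f_1$ of degree at most $n$, with $f_a$ starting with $x_a$, such that $f_a(M)\iota=\omega(M)\iota$ for all $M\in\mathbb M$ and $a=0,1$.*

*(b) In that case $\omega$ is the restriction of a polynomial that vanishes at every law that is not regular, and $\omega$ is not constant on $\mathbb M$.*

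*(c) Identification requires $n\ge2K+1$. If $K=2$, it requires $n\ge8$.*

Theorems 1(b) and 2(b) together show that the regular laws are exactly those that can receive positive weight. They also show that the unweighted average effect is not identified at any fixed length, even when every unit is known to be regular. For $K=2$ and the class of exogenous laws with $\rho>0$, Section 4.2 and part (c) show that eight periods are necessary and sufficient.

The lower bounds concern weights that depend on the law alone, in a model that leaves earlier periods unrestricted. For general $K$ we do not close the gap between $2K+1$ and $4K(K+1)$.

### 5.3 Dynamic Effects and Time Effects

Theorem 1 allows any carryover but changes only the current treatment. To compare whole histories, we replace Assumption 3.2 with the following.

**Assumption 5.1** (Two-Way Assignment with a Stationary State). Given $U_i$, the state is a stationary Markov chain with transition matrix $Q(U_i)$. Given $U_i$ and all states, the treatments are independent over time with

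$$\Pr(W_{ir}=1\mid U_i,Z_i^{T+1})=e_{Z_{ir}}(U_i)+\lambda_r,$$

where the $\lambda_r$ are unknown constants, normalized by $\lambda_t=0$. Period-$t$ potential outcomes have the form $Y_{it}(w)=g_t(w,Z_{it},U_i)$ for $w\in\{0,1\}^t$.

Stationarity gives $\lambda_r=\mathbb E[W_{ir}]-\mathbb E[W_{it}]$, so the time effects are identified.

**Theorem 3.** *Suppose Assumptions 3.1 and 5.1 hold, and consider either of two cases.*

*(a) The histories $w,w'\in\{0,1\}^t$ are arbitrary, and $T-t\ge3K^2(K+1)^2+2Kt$.*

*(b) The function $g_t$ depends on only the last $L+1$ treatments, where $L\ge1$, and $w,w'\in\{0,1\}^{L+1}$. With $m=LK^2+K$, we have $t>m$ and $n\ge3m+4K(K+1)$.*

*Then there are weights $\gamma_w(W_i),\gamma_{w'}(W_i)$, polynomial in $\lambda$ and zero unless the corresponding history occurs, such that*

$$\mathbb E[\gamma_v(W_i)]=\mathbb E[\omega_i],\qquad\mathbb E[\gamma_v(W_i)Y_{it}]=\mathbb E[\omega_iY_{it}(v)],\qquad v\in\{w,w'\}.$$

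*Here $\omega_i\ge0$ is a function of $\lambda$ and the unit's $(e,Q)$, and it is positive for almost every $(e,Q)$. In case (b), also $\mathbb E[\gamma_v(W_i)Y_{i0}]=\mathbb E[\omega_iY_{i0}]$.*

When $\mathbb E[\omega_i]>0$, this identifies a convex average of $Y_{it}(w)-Y_{it}(w')$. Case (a) needs no model of carryover.

## 6 Double Robustness

Take the weights from Theorem 1, with $(w,w')=(1,0)$, or from Theorem 3(b), with $\lambda_r$ defined as $\mathbb E[W_{ir}]-\mathbb E[W_{it}]$. Define

$$\tau^{\rm dr}=\mu_w-\mu_{w'},\qquad\mu_v=\frac{\mathbb E[\gamma_v(W_i)(Y_{it}-Y_{i0})]}{\mathbb E[\gamma_v(W_i)]}.\tag{6.1}$$

The implied weights on outcomes sum to zero within each unit and have mean zero within each period. They therefore also remove two-way fixed effects.

**Assumption 6.1** (Outcome Model). For $v\in\{w,w'\}$, $\mathbb E[Y_{it}(v)-Y_{i0}\mid W_i]$ does not depend on $W_i$.

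This holds in the two-way fixed effects model with strictly exogenous errors and common, possibly dynamic, treatment effects. It imposes no Markov structure on assignment.

**Theorem 4.** *Suppose both denominators in (6.1) are nonzero.*

*(a) If the assumptions of the theorem that supplied the weights hold, then*

$$\tau^{\rm dr}=\mathbb E[\omega_i(Y_{it}(w)-Y_{it}(w'))]\big/\mathbb E[\omega_i].$$

*(b) If Assumption 6.1 holds, then $\tau^{\rm dr}=\mathbb E[Y_{it}(w)-Y_{it}(w')]$, whatever the assignment process.*

Part (a) goes beyond AI by allowing a time-varying confounder and dynamic effects. Part (b) is narrower than their outcome result, because it excludes selection on gains. They accommodate such selection by keeping the weights on treated paths nonnegative, and Proposition 1 shows that balancing a latent state rules this out.

## 7 Inference

Let $\hat\tau$ replace all expectations in (6.1), including those that define $\lambda$, by sample means. We hold $T$ fixed as $N\to\infty$.

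**Proposition 2.** *If both denominators in (6.1) are nonzero and $\mathbb E[(Y_{it}-Y_{i0})^2]<\infty$, then $\sqrt N(\hat\tau-\tau^{\rm dr})$ converges in distribution to $\mathcal N(0,\mathbb V)$ for some $\mathbb V<\infty$. The unit-level bootstrap consistently estimates this distribution. For the weights of Theorem 1,*

$$\mathbb V=\sum_{a=0}^1\frac{\mathbb E[\gamma_a(W_i)^2(Y_{it}-Y_{i0}-\mu_a)^2]}{\mathbb E[\gamma_a(W_i)]^2}.$$

This result is pointwise in the population. Small denominators raise the same concerns as weak instruments.

## 8 Conclusion

A model of assignment can remove a confounder that changes over time, in a panel of fixed length and without an outcome model. It is enough that the confounder has a bounded number of states, that each unit's law is constant over time, and that a positive share of laws is nondegenerate. Sufficiency is the commutative case of the argument. With one state, $R_0R_1=R_1R_0$, so one compares paths that contain the same blocks in a different order. With several states, identity (5.1) takes its place. The minimal panel length for general $K$, and the choice of weights with small variance, remain open.

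## A Appendix

### A.1 Propositions

**Proof of Proposition 1.** For each initial state, the mean of $\gamma$ is a polynomial in $(e,Q)$. It vanishes on an open set, so it vanishes for every exogenous law. Let every state move to state 2 with certainty, take $e_1=1$ and $e_2=1/2$, and start in state 1. The path is then uniform on $\{W_{it}=1\}$. A nonnegative function with mean zero under this distribution vanishes on that set. ∎

**Proof of Proposition 2.** The weights are polynomials in $\lambda$ whose coefficients are bounded functions of $W_i$. So $\hat\tau$ is a rational function of finitely many sample means with finite variances, and its denominators are nonzero at the population values. The delta method and its bootstrap version apply (van der Vaart, 1998, Chapters 3 and 23). The weights of Theorem 1 do not involve $\lambda$, so the influence function of $\hat\mu_a$ is $\gamma_a(Y_{it}-Y_{i0}-\mu_a)/\mathbb E[\gamma_a]$. The variance formula follows because $\gamma_0\gamma_1=0$. ∎

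### A.2 Lemmas

For $X=\operatorname{diag}(\xi)$, let $\operatorname{disc}(X)=\prod_{z<z'}(\xi_z-\xi_{z'})^2$. Let $\operatorname{Ham}(P)$ be the sum, over the directed cycles that visit each of the $K$ states once, of the product of the entries of $P$ along the cycle. Let $\Xi$ be the permutation matrix with $\Xi[z,z+1]=1$, indices taken modulo $K$.

**Lemma A.1** (after Formanek, 1972).

*(i) If $X$ is diagonal, then $\Phi_\varphi(X;P_1,\dots,P_K)$ is diagonal with $z$th entry*

$$\operatorname{disc}(X)\sum P_1[z,z_1]P_2[z_1,z_2]\cdots P_K[z_{K-1},z],$$

*where the sum is over orderings $(z_1,\dots,z_{K-1})$ of the states other than $z$.*

*(ii) There is a real polynomial $\sigma(X,P)$, invariant under simultaneous conjugation, such that $J(X,P)=\sigma(X,P)\operatorname{adj}(X)$ for all complex $X,P$. For diagonal $X$ it equals $\operatorname{disc}(X)\operatorname{Ham}(P)$. Also $\sigma(I-X,P)=\sigma(X,P)$. In particular, (5.1) holds with $\delta(X,P)=\sigma(X,P)\det X$.*

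*Proof.* For $X=\operatorname{diag}(\xi)$, the $(z_0,z_K)$ entry of $\Phi_\psi$ is

$$\sum_{z_1,\dots,z_{K-1}}\psi(\xi_{z_0},\dots,\xi_{z_K})\prod_{j=1}^KP_j[z_{j-1},z_j].$$

The factor $\varphi$ vanishes unless $z_1,\dots,z_{K-1}$ are distinct and both $z_0$ and $z_K$ differ from all of them. There are only $K$ states, so this forces $z_0=z_K$, and then $\varphi=\operatorname{disc}(X)$. This proves (i).

Put $\sigma(X,P)=K^{-1}\operatorname{tr}\Phi_\varphi(X;P,\dots,P)$. For diagonal $X$, every diagonal entry in (i) equals $\operatorname{disc}(X)\operatorname{Ham}(P)$. The additional factor $s_1\cdots s_{K-1}$ in $J$ multiplies the $z$th entry by $\prod_{z'\ne z}\xi_{z'}$, which is the $z$th entry of $\operatorname{adj}(X)$. Also $\operatorname{disc}(I-X)=\operatorname{disc}(X)$. The identities in (ii) thus hold for diagonal $X$. They extend to diagonalizable $X$ by conjugation, and to all $X$ by continuity. ∎

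**Lemma A.2.** *Let $M_a=D_aQ$, with $D_1=\operatorname{diag}(e)$ not depending on lags and $Q$ stochastic. None of the following polynomials in $(e,Q)$ is identically zero:*

*(i) $\delta(R_a,R_0+R_1)$, for any $p$, $h$ and $a$;*

*(ii) $\delta(X,Q)$, where $X$ is a product of $L\ge1$ factors $(c_rI\pm D_1)Q$ with fixed constants and signs;*

*(iii) $\sigma(Q,M_1)$.*

*Proof.* For (i) and (ii), take $Q=(1-\epsilon)I+\epsilon\Xi$, and in (i) let $X=R_a$. In both cases $X=\operatorname{diag}(\xi)+\epsilon X'+O(\epsilon^2)$, where $\xi_z$ is a fixed nonconstant polynomial evaluated at $e_z$. Choose distinct $e_z\in(0,1)$ that make the $\xi_z$ distinct and nonzero. For small $\epsilon$, the matrix $\Lambda=S^{-1}XS$ is diagonal with distinct nonzero entries, where

$$S=I+\epsilon S'+O(\epsilon^2),\qquad S'[z,z']=\frac{X'[z,z']}{\xi_{z'}-\xi_z}\quad(z\ne z').$$

By Lemma A.1(ii), it remains to show that $\operatorname{Ham}(S^{-1}PS)\ne0$, where $P$ is the second argument of $\delta$. Only off-diagonal entries enter $\operatorname{Ham}$.

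In (ii), $S^{-1}QS=(1-\epsilon)I+\epsilon\Xi+O(\epsilon^2)$, so $\operatorname{Ham}(S^{-1}QS)=\epsilon^K+O(\epsilon^{K+1})$.

In (i), $R_a=D_aQM_{h_1}\cdots M_{h_p}$, so $R_0+R_1=D_a^{-1}R_a$. Each cycle uses each column once, which gives

$$\operatorname{Ham}\big(S^{-1}(R_0+R_1)S\big)=\det(\Lambda)\operatorname{Ham}(S^{-1}D_a^{-1}S).$$

The off-diagonal entries of $S^{-1}D_a^{-1}S$ are

$$\epsilon\big(D_a^{-1}[z,z]-D_a^{-1}[z',z']\big)S'[z,z']+O(\epsilon^2).$$

Off the diagonal, $X'[z,z']$ is positive if $z'=z+1$ and zero otherwise. Exactly one cycle therefore contributes at order $\epsilon^K$, and its contribution is nonzero.

For (iii) it suffices to find a complex point at which the polynomial is nonzero. Take $Q=\Xi$ and $e_z=\zeta^z$, where $\zeta$ is a primitive $K$th root of unity. The vectors $v_j=(\zeta^{jz})_z$ satisfy $Qv_j=\zeta^jv_j$ and $M_1v_j=\zeta^jv_{j+1}$. In this basis $Q$ is diagonal with distinct entries, and $M_1$ is a single cycle with nonzero weights. ∎

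### A.3 Theorems

**Proof of Theorem 1.** Suppose $\Gamma_a$ starts with $x_a$, and $\Gamma_0(R)=\Gamma_1(R)=\omega(R)I$ for all pairs $R$. Let $\gamma_a=\langle\Gamma_a\rangle_i$. By (4.1), $\mathbb E[\gamma_a\mid\mathcal F_t]=\omega_i$. Also $\gamma_aY_{it}=\gamma_aY_{it}(a)$, the weight $\gamma_a$ is bounded, and $Y_{it}(a)$ is $\mathcal F_t$-measurable. This gives (5.3), so it remains to construct the $\Gamma_a$.

(a) The polynomial $B_a$ starts with $x_a$ and has degree $K(K+1)$. By (5.1), $B_a(R)=b_aI$ with $b_a=\delta(R_a,R_0+R_1)$. Take $\Gamma_a=B_a^2B_{1-a}^2$ and $\omega=(b_0b_1)^2$. For each $h$, $b_a$ is a polynomial in the parameters of the law. By Lemma A.2(i) it is not identically zero on the exogenous class, and hence not on the full class. Its zero set is Lebesgue-null in each.

(b) Let $\mathcal V_a$ be the finite-dimensional space of real polynomials of degree at most $K^3(K+1)$ that start with $x_a$ and take a scalar matrix value at every pair of real $K\times K$ matrices. We claim that at any regular pair $R$ some element of $\mathcal V_a$ is nonzero.

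Burnside's theorem states that a set of complex $K\times K$ matrices with no nontrivial common invariant subspace generates the full matrix algebra. So the words in $R_0,R_1$ span all real $K\times K$ matrices. The span of the words of length at most $j$ grows strictly with $j$ until it is the whole space, so length $K^2-1$ suffices. Since $R_a$ is invertible, there are polynomials $f,f'$ of degree at most $K^2-1$ with

$$R_af(R)=\operatorname{diag}(1,\dots,K),\qquad f'(R)=\Xi.$$

The polynomial $x_af\,J(x_af,f')$ has degree at most $K^4+K(K^2-1)$. By Lemma A.1 it belongs to $\mathcal V_a$ and is nonzero at $R$. This proves the claim.

Let $B_{a1},B_{a2},\dots$ be a basis of $\mathcal V_a$, with scalar values $b_{aj}$. Take

$$\Gamma_a=\Big(\sum_jB_{aj}^2\Big)\Big(\sum_jB_{1-a,j}^2\Big),\qquad\omega=\Big(\sum_jb_{0j}^2\Big)\Big(\sum_jb_{1j}^2\Big).$$

The degree is at most $4K^3(K+1)$, and the claim shows that $\omega>0$ at every regular pair. ∎

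**Proof of Corollary 1.** Return matrices have entries in $[0,1]$, so we can rescale the $\Gamma_a$ to make $\omega_i\le1$. The polynomial $1-(1-\Gamma_a)^m$ starts with $x_a$ and takes the value $(1-(1-\omega)^m)I$. By the first paragraph of the preceding proof, $\mathbb E[(1-(1-\omega_i)^m)\tau_{it}]$ is identified, which gives the bound. It tends to zero by dominated convergence. On a compact set of regular pairs, $\omega$ is bounded away from zero, which gives the geometric rate. ∎

**Proof of Theorem 2.**

(a) Sufficiency follows from (4.1) as above. For necessity, fix $a$. For $u\in\{0,1\}^n$ with $u_1=a$, let $p_u(M,z)=(M_{u_1}\cdots M_{u_n}\iota)[z]$. We must show that $\omega$, viewed as a function of $(M,z)$, is a linear combination of the $p_u$.

Suppose it is not. Then the vectors $((p_u(M,z))_u,\omega(M))$ span a subspace containing $(0,1)$. So there is a finitely supported signed measure $\nu$, normalized to have total variation one, with $\int p_u\,d\nu=0$ for all these $u$ and $\int\omega\,d\nu\ne0$.

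Construct two populations. In both, draw $(M_i,Z_{it})$ from $|\nu|$, so that $\mathbb E[\omega(M_i)]>0$, and set earlier treatments to zero. Let $Y_{it}(a)$ be a binary component of $U_i$. Its conditional mean given $(M_i,Z_{it})$ is $(1+\operatorname{sign}\nu)/2$ in the first population and $(1-\operatorname{sign}\nu)/2$ in the second. Set all other potential outcomes to zero.

The treatment distributions agree. The probability of observing path $u$ together with $Y_{it}=1$ differs by $\int p_u\,d\nu=0$, so the distributions of observables agree. But $\mathbb E[\omega(M_i)Y_{it}(a)]$ differs by $\int\omega\,d\nu\ne0$. This contradicts identification.

(b) *Step 1: extension.* Let $\mathbb A$ be the complex affine space of pairs with $(M_0+M_1)\iota=\iota$. Consider the condition that $f_0(M)\iota$ and $f_1(M)\iota$ are the same multiple of $\iota$. It is polynomial in $M$. Conjugation by any $G$ with $G\iota=\iota$ preserves both the condition and the multiple.

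In the open set of exogenous laws, choose $M^*$ with $Q^*$ positive and invertible and with distinct $e_z^*\in(0,1)$. For real $M\in\mathbb A$ near $M^*$, write $M_1Q^{-1}=GDG^{-1}$, with $G$ real and near $I$, and $D$ diagonal and near $D_1^*$. Replacing $G$ by $G\operatorname{diag}(G^{-1}\iota)$ ensures $G\iota=\iota$. Then $G^{-1}MG$ is an exogenous law near $M^*$, so it belongs to $\mathbb M$.

The condition thus holds on a real neighborhood of $M^*$, and hence on all of $\mathbb A$. The multiple extends $\omega$ to a nonzero polynomial on $\mathbb A$ of degree at most $n$. The same argument shows that if $\omega$ is constant on $\mathbb M$, then it is constant on $\mathbb A$.

*Step 2: singular pairs.* We have $\omega(M)\iota=f_a(M)\iota\in\operatorname{range}(M_a)$, so $\omega=0$ whenever $\iota$ is outside that range. Use $(M_a,Q)$ as coordinates on $\mathbb A$. A singular $M_a$ is a limit of matrices $GM_a$, with $G\to I$, whose range excludes $\iota$. So $\omega=0$ whenever $\det M_a=0$.

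*Step 3: reducible pairs.* Let $V$ be a nontrivial common invariant subspace. In a basis adapted to $V$ and a complement $V'$,

$$M_a=\begin{pmatrix}A_a&E_a\\0&F_a\end{pmatrix}.$$

If $\iota\in V$, then membership in $\mathbb A$ and the value of $\omega$ depend only on $(A_0,A_1)$. Setting $F_1=0$ makes $M_1$ singular without changing $\omega$, so $\omega=0$.

If $\iota\notin V$, choose $V'$ to contain $\iota$. Conjugate by the map that multiplies $V$ by $\epsilon$ and fixes $V'$. This fixes $\iota$, preserves $\omega$, and replaces $E_a$ by $\epsilon E_a$. In the limit $\epsilon\to0$, $V'$ is a nontrivial invariant subspace containing $\iota$. So again $\omega=0$.

Thus $\omega$ vanishes at every pair that is not regular. A nonzero polynomial with zeros is not constant on $\mathbb A$, so by Step 1 $\omega$ is not constant on $\mathbb M$.

(c) The polynomials $\det M_0$ and $\det M_1$ are irreducible on $\mathbb A$, have degree $K$, and are not proportional. By Step 2 and the Nullstellensatz, their product divides $\omega$. The quotient is nonzero and, by Step 3, vanishes at $(I/2,I/2)$. It is therefore not constant, and $n\ge\deg\omega\ge2K+1$.

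For $K=2$, take a basis whose first vector is $\iota$, and use the affine coordinates

$$Q=\begin{pmatrix}1&\alpha\\0&1+\beta\end{pmatrix},\qquad M_1=\begin{pmatrix}m_{11}&m_{12}\\m_{21}&m_{22}\end{pmatrix}.$$

If $m_{21}=0$, the span of $\iota$ is invariant. There is also a common eigenvector whenever

$$\eta:=(m_{11}-m_{22})\alpha\beta+m_{12}\beta^2-m_{21}\alpha^2=0.$$

Indeed, if $(\alpha,\beta)^\top\ne0$, it is an eigenvector of $Q$, and $\eta=0$ says that it is an eigenvector of $M_1$. Otherwise $Q=I$, and any eigenvector of $M_1$ works.

The cubic $\eta$ is irreducible, because it is a linear form in the $m_{jk}$ whose coefficients have no common factor. So $\omega$ is divisible by the four distinct irreducible polynomials $\det M_0$, $\det M_1$, $m_{21}$ and $\eta$. Their degrees sum to $8$. ∎

**Proof of Theorem 3.** Let $M_a=D_aQ$, $\chi_{1r}=W_{ir}-\lambda_r$ and $\chi_{0r}=1-\chi_{1r}$. For any $\mathcal F_r$-measurable vector $y$, Assumption 5.1 gives

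$$\mathbb E[\chi_{ar}\,y(Z_{i,r+1})\mid\mathcal F_r]=(M_ay)[Z_{ir}].$$

For $f=\sum_uc_ux_{u_1}\cdots x_{u_k}$, put $[f]_r=\sum_uc_u\chi_{u_1,r}\cdots\chi_{u_k,r+k-1}$. Iterating the last display yields $\mathbb E\big[[f]_r\mid\mathcal F_r\big]=(f(M)\iota)[Z_{ir}]$. If $f$ is homogeneous of degree $k$, then also

$$[ff']_r=[f]_r\,[f']_{r+k},\qquad\mathbb E\big[[f]_r\,y(Z_{i,r+k})\mid\mathcal F_r\big]=(f(M)y)[Z_{ir}].\tag{A.1}$$

Let $x_{ar}=x_a+(2a-1)\lambda_rq$. Then $[x_{ar}]_r=\mathbf 1\{W_{ir}=a\}$ and $x_{at}=x_a$.

(a) Let $\pi$ be the distribution of the state given $U_i$, and let

$$\pi_v(z)=\Pr(W_i^t=v,\ Z_{it}=z\mid U_i).$$

Then $\pi^\top(x_{v_1,1}\cdots x_{v_t,t})(M)=\pi_v^\top Q$. Put $\sigma_0=\sigma(Q,M_1)$, $\delta_0=\sigma_0\det Q$ and $\kappa=\operatorname{tr}\operatorname{adj}(I-Q)$.

We have $\operatorname{adj}(I-Q)=\kappa\,\iota\pi^\top$. Indeed, if $I-Q$ has rank $K-1$, the columns and rows of its adjugate lie in its right and left kernels. If the rank is smaller, both sides vanish.

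By Lemma A.1(ii), the following polynomials take the stated values at $M$:

$$\begin{aligned}V&=J(q,x_1),&QV(M)&=\delta_0I,\\ X&=x_1V,&X(M)&=\delta_0D_1,\\ \Pi&=J(1-q,x_1),&\Pi(M)&=\sigma_0\kappa\,\iota\pi^\top,\\ P_v&=\Pi\,x_{v_1,1}\cdots x_{v_t,t}V,\qquad&P_v(M)&=\sigma_0\kappa\delta_0\,\iota\pi_v^\top.\end{aligned}$$

Define $F_v=\Phi_\varphi(X;P_v,\dots,P_v,\Pi)$ and $G_v=\Phi_\varphi(X;P_v,\dots,P_v)$. Since $X(M)$ is diagonal, Lemma A.1(i) gives

$$F_v(M)=c\operatorname{diag}\Big(\pi(z)\prod_{z'\ne z}\pi_v(z')\Big),\qquad G_v(M)=c\,\delta_0\prod_z\pi_v(z)\;I,$$

where $c=(K-1)!\operatorname{disc}(\delta_0D_1)(\sigma_0\kappa)^K\delta_0^{K-1}$ does not depend on $v$.

Set $\gamma_w=\mathbf 1\{W_i^t=w\}\,[VF_wG_{w'}]_{t+1}$, and define $\gamma_{w'}$ symmetrically. The polynomials $F_v$ and $G_v$ have degree at most $K^2(K+1)^2+Kt$, and $\deg V<K(K+1)$. So the weights fit within the panel.

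Given $(U_i,Z_i^t,W_i^t)$, the second factor of $\gamma_w$ has mean $\big(Q\,(VF_wG_{w'})(M)\,\iota\big)[Z_{it}]$. Hence for any $U_i$-measurable vector $y$,

$$\mathbb E[\gamma_w\,y(Z_{it})\mid U_i]=\omega_i\sum_z\pi(z)y(z),\qquad\omega_i=(c\delta_0)^2\prod_z\pi_w(z)\pi_{w'}(z)\ge0.$$

This $\omega_i$ is symmetric in $w$ and $w'$. Taking $y=\iota$ and $y=g_t(w,\cdot,U_i)$ gives the two identities.

When $\kappa\ne0$, $\pi$ is determined by $Q$, so $\omega_i$ is a function of $(e,Q,\lambda)$. For almost every $(e,Q)$, all transition and treatment probabilities lie in $(0,1)$. Then $\kappa\ne0$ and every $\pi_v(z)>0$. Also $\det Q$, $\operatorname{disc}(D_1)$ and $\sigma_0$ are nonzero almost everywhere, the last by Lemma A.2(iii). So $\omega_i>0$ almost everywhere.

(b) Index $v$ by the periods $t-L,\dots,t$. Define

$$p_v=x_{v_{t-L},t-L}\cdots x_{v_{t-1},t-1},\qquad A_v=J(p_v,q)\,p_v,\qquad E_v=A_vB_{v_t}.$$

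These polynomials are homogeneous, and $A_v$ has degree $m$. By (5.1), $A_v(M)$ and $B_{v_t}(M)$ are scalar matrices, and

$$E_v(M)=d_vI,\qquad d_v=\delta(p_v(M),Q)\,\delta(M_{v_t},Q).$$

By Lemma A.2(ii), $d_v\ne0$ almost everywhere.

Set $\gamma_w=[E_w^2E_{w'}^2]_{t-m}$, define $\gamma_{w'}$ symmetrically, and let $\omega_i=(d_wd_{w'})^2$. The degree is $4m+4K(K+1)$, so the weights fit within the panel. The final factor $p_w$ of the first $A_w$ occupies periods $t-L,\dots,t-1$, and the next letter $x_{w_t}$ occupies period $t$. By (A.1), $\gamma_w$ vanishes unless the history $w$ occurs.

Condition first on $\mathcal F_t$, and then apply (A.1) to the first $A_w$. For any $U_i$-measurable $y$ this gives

$$\mathbb E[\gamma_w\,y(Z_{it})\mid\mathcal F_{t-m}]=\omega_i\,y(Z_{i,t-m}).$$

With $y=g_t(w,\cdot,U_i)$, stationarity yields $\mathbb E[\gamma_wY_{it}]=\mathbb E[\omega_iY_{it}(w)]$. With $y=\iota$, we obtain $\mathbb E[\gamma_w]=\mathbb E[\omega_i]$. Since $Y_{i0}$ is $\mathcal F_{t-m}$-measurable, we also obtain $\mathbb E[\gamma_wY_{i0}]=\mathbb E[\omega_iY_{i0}]$. ∎

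**Proof of Theorem 4.** (a) We have $\mathbb E[\gamma_vY_{i0}]=\mathbb E[\omega_iY_{i0}]$. For the weights of Theorem 1 this follows from (5.3), because $Y_{i0}$ is $\mathcal F_t$-measurable. For those of Theorem 3(b) it is part of the statement. Hence

$$\mu_v=\mathbb E[\omega_i(Y_{it}(v)-Y_{i0})]\big/\mathbb E[\omega_i],$$

and the baseline term cancels in $\mu_w-\mu_{w'}$.

(b) The weight $\gamma_v$ is a function of $W_i$, and $Y_{it}=Y_{it}(v)$ wherever it is nonzero. Conditioning on $W_i$ and using Assumption 6.1 gives $\mu_v=\mathbb E[Y_{it}(v)-Y_{i0}]$. Taking the difference completes the proof. ∎
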